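# Euler Discretizations That Preserve Almost Sure Reachability in Elliptic Stochastic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fixed-step Euler–Maruyama scheme can destroy almost sure reachability of a stochastic differential equation (SDE). We ask how small a state-dependent step must be for the scheme to reach a bounded open target almost surely *if and only if* the SDE does. For smooth elliptic SDEs, we give sufficient conditions, centered on an integral test, that involve only local bounds on the coefficients. No dissipativity, reversibility, or Lyapunov function is assumed. For uniformly elliptic systems on $\mathbb R^n$ with drift $O(|x|^d)$ and matching derivative bounds, the step $h_0(1+|x|^2)^{-N/2}$ works for every $h_0>0$ when $N>n+(n+2)d$. For every positive $N$ below this threshold, it fails for some system in the class. Every elliptic polynomial SDE is also equivalent, in the same sense, to an explicit polynomial discrete-time system on the unit ball. A planar polynomial system with degenerate noise defeats every $N>2$.

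## 1. Introduction

Almost sure reachability of a discrete-time stochastic system can be certified by a drift function and a variant function [2]. For polynomial systems, these can be sought by sum-of-squares (SOS) programming [3]. Bahari Kordabad, Majumdar and Soudjani [1] observed two obstacles to applying such tools to an SDE. The Euler–Maruyama scheme can lose reachability, and the usual stable schemes are not polynomial. They therefore developed certificates in continuous time.

We ask whether these obstacles are unavoidable. Is there an explicit discretization that has the same answer to the reachability question as the SDE, and that can be written down before the answer is known?

Finite-time error estimates are poorly suited to this question. The property concerns an infinite horizon, the system may lie exactly at the border between recurrence and transience, and it may spend an exponentially long time in each of infinitely many wells. We show that polynomially small steps nevertheless suffice for elliptic polynomial systems.

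**Related works.** Instability of fixed-step schemes under superlinear drift is classical [5,6]. State-dependent steps were used to restore long-time stability by Lamba, Mattingly and Stuart [7], Lemaire [8], and Fang and Giles [9]. See [10] for recent work and [11] for spatial discretizations. This literature starts from a stability hypothesis, typically dissipativity or a Lyapunov function with a quantitative margin, and transfers it to the scheme. Such a hypothesis already settles reachability for an elliptic SDE.

Known two-way equivalences are of a different kind. The Lyons–Sullivan discretization [12] and the recent interval-hit chain of [4] have kernels obtained by solving partial differential equations. Kanai's comparison of manifolds with graphs [13] relies on reversibility. We know of no earlier two-way theorem for an explicit time-stepping scheme and general elliptic systems.

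Our method is inspired by O'Cinneide [14] and by Thiede, Van Koten and Weare [15]. They bound relative errors in the stationary law of a finite chain by relative errors in its entries, with no dependence on the mixing time. These bounds do not apply directly here, since the Euler kernel and the exact kernel need not have comparable densities. Lemma 2 below is our substitute. We sum the resulting errors by a Neumann series, as in the small-perturbation theory of Green functions [16].

**Contributions.**

i) For smooth elliptic SDEs, we turn nonnegative harmonic functions into certificates for the scheme, with a relative error independent of the horizon (Theorem 1). This gives an integral test for preserving both reachability and its failure (Theorem 2).

ii) For a class of uniformly elliptic systems with drift $O(|x|^d)$, we identify the critical decay exponent of the step as $n+(n+2)d$ (Theorem 3). The endpoint is left open.

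iii) For elliptic polynomial SDEs, we construct equivalent rational and polynomial discrete-time systems (Theorem 4). For degenerate noise, arbitrarily fast power-law decay of the step can fail (Proposition 1).

**Outline.** Section 2 gives a motivating example, and Section 3 sets up the local geometry. Section 4 proves the preservation theorem. Section 5 determines the critical exponent, Section 6 treats polynomial systems, and Section 7 concludes.

**Notation.** We write $\langle x\rangle=(1+|x|^2)^{1/2}$ and $t_\pm=\max\{\pm t,0\}$. Positive constants $c,C$ may change from line to line, and $A\asymp B$ means $cB\le A\le CB$. The first hitting time of $A$, in continuous or discrete time, is $\sigma_A$. A *target* is a nonempty open set $G$ with compact closure in the state space. It is *almost surely reachable* if $\mathbb P_x(\sigma_G<\infty)=1$ for every state $x$.

## 2. Example: Removing the Overshoot Is Not Enough

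In the double-well example of [1], the Euler step overshoots the origin. In this section, we show that much smaller steps can still give the wrong answer.

For an odd integer $d\ge1$, consider the planar polynomial system
$$dx=|x|^{d-1}x^\perp dt+dW,\qquad x^\perp=(-x_2,x_1).$$
Its radius is a two-dimensional Bessel process, so the unit disc is almost surely reachable. Apply the Euler–Maruyama scheme with the step
$$h(x)=h_0\langle x\rangle^{-N}.\tag{1}$$
For $N>d-1$, the deterministic increment is $o(|x|)$. Nevertheless, reachability is lost for all $0\le N\le2d$ and all $h_0>0$.

We use the following *escape principle*, which is a consequence of optional stopping. Suppose that $V\ge0$ is a supermartingale along a chain until it leaves a set $S$, that $V\ge c$ at the exit, and that $\inf_SV=0$. Then, from some initial state, the chain stays in $S$ forever with positive probability.

Take $V=\min\{1,|x|^{-\varepsilon}\}$ with $\varepsilon=\min\{1,h_0/8\}$, and put $r=|x|$ and $t=h/r^2$. For large $r$, the deterministic step leads to radius
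$$r_1=r(1+t\,hr^{2d})^{1/2}\ge r(1+h_0t/2)^{1/2}.$$
Since $\Delta r^{-\varepsilon}=\varepsilon^2r^{-\varepsilon-2}$, Taylor's formula and the Gaussian tail bound show that the mean of $V$ after one step is at most
$$r_1^{-\varepsilon}(1+\varepsilon^2t)\le V(x)(1+h_0t/2)^{-\varepsilon/2}(1+\varepsilon^2t)\le V(x)$$
for large $r$. The escape principle applies outside a large disc.

## 3. Preliminaries and Background

Let $X\subseteq\mathbb R^n$ be open and connected, and consider
$$dx(t)=f(x(t))\,dt+g(x(t))\,dW(t),\tag{2}$$
where $W$ is an $m$-dimensional Brownian motion. The solution is killed if it leaves every compact subset of $X$ in finite time. Put $a=gg^\top$ and $\mathcal A=f^\top\nabla+\frac12\operatorname{tr}(a\nabla^2)$. We call $u$ *harmonic* if $\mathcal Au=0$.

**Assumption 1 (Ellipticity).** The functions $f,g$ are smooth, and $a(x)$ is positive definite for every $x\in X$.

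For a continuous step $h:X\to(0,\infty)$, the Euler chain is
$$x_{k+1}=x_k+h(x_k)f(x_k)+\sqrt{h(x_k)}\,g(x_k)\xi_k.\tag{3}$$
The increments $\xi_k$ are i.i.d., and are either standard Gaussian or uniform on $[-\sqrt3,\sqrt3]^m$. We denote the transition operator by $P$. The chain *preserves reachability* if each target is almost surely reachable for (3) exactly when it is for (2).

Given a smooth function $T:X\to(0,\infty)$, set
$$|v|_z=|(T(z)a(z))^{-1/2}v|,\qquad B(z,r)=\{x\in\mathbb R^n:|x-z|_z\le r\}.$$
We call $(T(z)a(z))^{-1/2}(x-z)$ the *local coordinates* at $z$.

**Definition 1 (Time Scale).** The function $T$ is a *time scale* with constant $K$ if, for every $z\in X$:

1. $B(z,20)\subset X$, and for $x\in B(z,20)$ and $v\ne0$ we have $\frac56\le |v|_x/|v|_z\le\frac65$ and $\frac12\le T(x)/T(z)\le2$.
2. In local coordinates at $z$, the function $T/T(z)$ and the drift and diffusion matrix of $T(z)\mathcal A$ have $C^3$ norm at most $K$ on $B(z,20)$.

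Fix a time scale. Through Theorem 1, constants depend only on $n,m,K$.

Choose a maximal family of disjoint sets $B(z_j,1/3)$, $j\ge1$, and write $rB_j=B(z_j,r)$. By the first condition, the *cells* $B_j$ cover $X$ and the family $(20B_j)$ is locally finite. If $20B_i$ meets $20B_j$, their norms differ by a factor less than $3/2$. With derivatives taken in local coordinates at $z_j$, define
$$[\varphi]_j=\sum_{k=1}^4\sup_{2B_j}|D^k\varphi|,\qquad \theta=\frac hT,\qquad\theta_j=\max_{B_j}\theta.$$
The seminorm $[\varphi]_j$ contains no term of order zero.

We use three standard facts. They are the Schauder and Harnack estimates [17, Chs. 6, 9], the support and exit-time estimates [18, Ch. I], and the recurrence dichotomy [19, Ch. 2].

**E1.** If $T(z_j)\mathcal A\varphi=-\psi$ inside $4B_j$, then $[\varphi]_j\le C(\sup_{3B_j}|\varphi|+\|\psi\|_{C^3(3B_j)})$. If $\varphi\ge0$ solves $\mathcal A\varphi=0$ or $T\mathcal A\varphi=\varphi$ there, then $[\varphi]_j\le C\min_{2B_j}\varphi$.

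**E2.** Let $r\le13$, and fix a ball of radius $\varepsilon$ in $rB_j$, in local coordinates. From any point of $rB_j$, with probability at least $c(\varepsilon)$, the diffusion spends time $T(z_j)$ in that ball before leaving $(r+1)B_j$. The mean exit time from $10B_j$ is at most $CT(z_j)$.

**E3.** Either all targets are almost surely reachable or none is. In the second case, $\sup_x\mathbb P_x(\sigma_F=\infty)=1$ for every compact $F\subset X$.

Call an increment at $x$ *large* if $|\xi|>\frac12\theta(x)^{-1/2}$. Let $\tilde P$ be the operator of the *truncated chain*, in which each increment is conditioned not to be large. For uniform increments and $\theta\le1/(12m)$, we have $\tilde P=P$.

**Lemma 1 (Consistency).** There are $\theta_0\in(0,1/(12m)]$ and $C_0$ with the following property. If $x\in B_j$ and $\theta(x)\le\theta_0$, then the truncated step ends in $2B_j$, and
$$|\tilde P\varphi-\varphi-h\mathcal A\varphi|(x)\le C_0\theta(x)^2[\varphi]_j\qquad\text{for all }\varphi\in C^4(2B_j).$$

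*Proof.* In local coordinates at $x$, the step is $\theta b+\sqrt\theta\,O\xi$, where $|b|\le K$ and $OO^\top=I$. Its length is at most $3/4$ for small $\theta$, which gives the first claim. The truncated increment is symmetric, with covariance $I+O(\theta)$ and bounded fourth moment. Hence the step has mean $\theta b$, second moment $\theta I+O(\theta^2)$, and third and fourth moments $O(\theta^2)$. Taylor's formula gives the estimate. ∎

## 4. Reachability-Preserving Discretization

In this section, we first transfer certificates from the SDE to the chain, and then deduce the preservation theorem.

Let $D\subset X$ be open, with $X\setminus D$ having nonempty interior. Set
$$J=\{j:10B_j\subset D\},\qquad D^\circ=\bigcup_{j\in J}B_j.$$
Let $\chi_j$ be $1/T(z_j)$ times a fixed smooth bump in local coordinates. The bump takes values in $[0,1]$, equals one on $B_j$, and is supported in $2B_j$. Let $\sigma$ be the time at which the diffusion leaves $D$ or is killed, and define
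$$\Gamma_j(x)=\mathbb E_x\int_0^\sigma\chi_j(x(t))\,dt,\qquad j\in J.$$
From the compact set $2B_j$, the diffusion leaves $D$ within unit time with probability bounded below. Thus $\Gamma_j$ is bounded, and it is a smooth solution of $\mathcal A\Gamma_j=-\chi_j$ in $D$.

The next lemma says that a cell can be visited many times only if harmonic functions are correspondingly flat on it. This is why deep wells cause no loss.

**Lemma 2 (Oscillation and Occupation).** Let $v$ be a nonnegative harmonic function on $D$, or let $v=\Gamma_i$ with $i\in J$. Then
$$[v]_j\,\Gamma_j(x)\le C_1v(x)\qquad\text{for all }j\in J,\ x\in D.$$

*Proof.* Let $\tau$ be the exit time from the interior of $10B_j$, and write $H\varphi(x)=\mathbb E_x\varphi(x(\tau))$. Put
$$\ell=v(z_j),\qquad \nu=(H|v-\ell|)(z_j).$$
We show that $[v]_j\le C\nu$ and that $\nu\Gamma_j\le Cv$.

Decompose
$$v-\ell=H(v-\ell)_+-H(v-\ell)_-+v_0,\qquad v_0=v-Hv\ge0.$$
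By **E1**, the first two terms have seminorms at most $C\nu$. Also $v_0(z_j)=-H(v-\ell)(z_j)\le\nu$. If $v$ is harmonic, then $v_0=0$. Otherwise $v_0(x)=\mathbb E_x\int_0^\tau\chi_i\,dt$, and there are two cases.

- If $2B_i$ misses $4B_j$, then $v_0$ is harmonic in $4B_j$, and **E1** gives $[v_0]_j\le Cv_0(z_j)$.
- If $2B_i$ meets $4B_j$, then $B_i\subset9B_j$, and $B_i$ contains a ball of radius $2/3$ in the coordinates at $z_j$. Now **E2** gives $v_0\le C$ and $v_0(z_j)\ge c$. By **E1**, $[v_0]_j\le C$, so again $[v_0]_j\le Cv_0(z_j)$.

This proves $[v]_j\le C\nu$.

Next let $\bar v=\min\{v,\ell\}$, which is superharmonic. The function
$$q=\bar v-H\bar v=H(v-\ell)_--(v-\ell)_-$$
is nonnegative and superharmonic inside $10B_j$. It satisfies $q(z_j)=(\nu+v_0(z_j))/2\ge\nu/2$, and it is $C\nu$-Lipschitz on $2B_j$ in local coordinates. Hence $q\ge\nu/4$ on $\varepsilon B_j$ for a fixed $\varepsilon>0$. By **E2** and optional stopping, $q\ge c\nu$ on $2B_j$.

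Let $\mathcal N$ count the successive passages from $2B_j$ to $\partial(10B_j)$ before $\sigma$. During each passage, the bounded nonnegative supermartingale $\bar v(x(t))\mathbf 1_{t<\sigma}$ loses at least $c\nu$ in conditional mean. Therefore $c\nu\,\mathbb E_x\mathcal N\le\bar v(x)\le v(x)$. Finally, $\Gamma_j(x)\le C\,\mathbb E_x\mathcal N$ by the exit-time bound in **E2**. ∎

**Theorem 1 (Transfer of Certificates).** Let Assumption 1 hold and let $T$ be a time scale. There are $\eta_0,C_2>0$, depending only on $n,m,K$, with the following property. If $\eta:=\sum_{j\in J}\theta_j\le\eta_0$, then for every nonnegative harmonic $u$ on $D$ there is a Borel function $w$ such that
$$0\le w\le C_2\eta\,u\ \text{ on }D,\qquad |\tilde Pu-u|\le w-\tilde Pw\ \text{ on }D^\circ.$$
In particular, until the truncated chain leaves $D^\circ$, $u+w$ is a supermartingale and $u-w$ is a submartingale.

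*Proof.* We compensate the error in each cell by a multiple of $\Gamma_j$, then compensate the errors that these corrections create, and so on.

Put $\varepsilon_j=2C_0\theta_j$ and $\eta_0=\min\{\theta_0,1/(4C_0C_1)\}$. With all indices in $J$, define
$$c_j^{(0)}=\varepsilon_j[u]_j,\qquad c_j^{(k+1)}=\varepsilon_j\sum_ic_i^{(k)}[\Gamma_i]_j,\qquad w_k=\sum_jc_j^{(k)}\Gamma_j.$$
Lemma 2 gives $w_0\le2C_0C_1\eta\,u$ and $w_{k+1}\le2C_0C_1\eta\,w_k\le w_k/2$. With $c_j=\sum_kc_j^{(k)}$, we obtain
$$w:=\sum_jc_j\Gamma_j\le4C_0C_1\eta\,u.$$
Since $\Gamma_j(z_j)>0$, each $c_j$ is finite. By construction,
$$c_j=\varepsilon_j\Big([u]_j+\sum_ic_i[\Gamma_i]_j\Big).$$

Let $x\in B_j$ with $j\in J$. Then $h(x)\chi_j(x)\ge\theta(x)/2$. Apply Lemma 1 to $u$ and to each $\Gamma_i$, and sum using monotone convergence. At $x$, this gives
$$w-\tilde Pw-|\tilde Pu-u|\ \ge\ \frac{\theta c_j}2-\frac{C_0\theta^2c_j}{\varepsilon_j}\ \ge0.\qquad∎$$

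**Remark 1.** Let $\tau^\circ$ be the exit time of the truncated chain from $D^\circ$. Telescoping gives $|\mathbb E_xu(x_{k\wedge\tau^\circ})-u(x)|\le C_2\eta\,u(x)$ for all $k$. This is a relative weak error bound, of first order in the step, that involves no exit or mixing time.

**Theorem 2 (Preservation).** Let Assumption 1 hold, let $T$ be a time scale, and suppose that
$$\int_X\frac{\max_{B(x,2)}\theta}{\sqrt{\det(T(x)a(x))}}\,dx<\infty.\tag{4}$$
Assume also one of the following:

(a) The increments are uniform and $\sup_X\theta$ is smaller than a constant depending only on $n,m,K$.

(b) The increments are Gaussian, $X=\mathbb R^n$, and $\theta(x)\delta(x)\to0$ as $|x|\to\infty$. Here $\delta(x)$ is the distance from $0$ to $x$ in the Riemannian metric $|\cdot|_z$.

Then the chain (3) stays in $X$ and preserves reachability.

*Proof.* We apply Theorem 1 to hitting probabilities outside a large compact set, where $\eta$ is small. Steps 1 and 2 deal with the compact set and with large increments.

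For $x\in\frac13B_j$ we have $B_j\subset B(x,2)$. The disjoint sets $\frac13B_j$ have measure at least $c$ for $\det(Ta)^{-1/2}dx$. Thus (4) gives $\sum_j\theta_j<\infty$. In case (a), Lemma 1 shows that the chain stays in $X$. Fix a target $G$.

*Step 1: on $\{\sigma_G=\infty\}$, the chain almost surely visits each compact set only finitely often.* In case (b), the one-step law has full support. In case (a), its support contains $B(x,\sqrt{3\theta}-K\theta)\supset B(x,\sqrt\theta)$. Since $X$ is connected and $\theta$ is continuous, every state can be joined to $G$ by finitely many steps in these supports.

The probability of reaching $G$ within $k$ steps is lower semicontinuous in the initial state. On each compact set, it is therefore bounded below for some $k$. Lévy's zero–one law proves the claim.

*Step 2: large increments.* Let $p(x)$ be the probability that the increment at $x$ is large. We claim that there is a compact set $F_0$ such that, for both the original and the truncated chain,
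$$\mathbb E_x\sum_{k<\sigma_{F_0}}p(x_k)\le1.\tag{5}$$
In case (a), $p=0$. In case (b), let
$$\Phi(x)=\mathbb E_x\Big[\exp\Big(-\int_0^{\sigma_{B_1}}\frac{dt}{T(x(t))}\Big);\ \sigma_{B_1}<\infty\Big].$$
Then $0<\Phi\le1$ and $T\mathcal A\Phi=\Phi$ off $B_1$. By **E1**, $[\Phi]_j\le C\min_{2B_j}\Phi$ for all but finitely many $j$. Integrating the gradient of $\log\Phi$ gives $\Phi\ge ce^{-C\delta}$ outside a compact set.

We have $p\le Ce^{-c/\theta}$, and both $\theta$ and $\theta\delta$ tend to zero at infinity. Hence $p\le\theta^2\Phi$ outside a compact set. There, Lemma 1 gives $\tilde P\Phi\ge(1+\theta-C\theta^2)\Phi$, and $P\Phi\ge(1-p)\tilde P\Phi$. Both are at least $\Phi+p$ outside a compact set $F_0$. Telescoping proves (5).

We also use the following identity. For every path event $A$,
$$\mathbb P_x(A,\ \text{no large increment})=\tilde{\mathbb E}_x\Big[\mathbf 1_A\prod_k(1-p(x_k))\Big],\tag{6}$$
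where $\tilde{\mathbb E}$ refers to the truncated chain. It holds for cylinder events by conditioning, and hence in general.

*Step 3: choice of a compact set.* If $10B_j$ meets $B_i$, then $B_i\subset13B_j$. By **E2**, there is $c_0>0$ such that, for all such $i,j$, the diffusion satisfies
$$\mathbb P_x(\text{it hits }B_i\text{ before leaving }14B_j)\ge c_0,\qquad x\in B_j.\tag{7}$$
Choose $R_0$ so that $F=\bigcup_{j\le R_0}B_j$ contains $G\cup F_0$ and
$$\sum_{j>R_0}\theta_j\le\min\{\eta_0,\ c_0/(2C_2)\}.$$
Theorem 1 then applies to every open $D\subseteq X\setminus F$, with $w\le c_0u/2$. We extend $w$ by zero outside $D$.

*Step 4: failure of reachability is preserved.* Suppose that $G$ is not almost surely reachable for (2). Take $D=X\setminus F$ and $u(x)=\mathbb P_x(\sigma_F=\infty)$ for the diffusion. By **E3**, $\sup u=1$. By (7), $u\le1-c_0$ outside $D^\circ$.

The function $V=u-w$ takes values in $[0,1]$. It is at most $1-c_0$ outside $D^\circ$, and it exceeds $1-c_0$ at some state $x$. Since $V$ is a submartingale until the exit from $D^\circ$, the truncated chain started at $x$ stays in $D^\circ$ forever with positive probability. On this event, the product in (6) is almost surely positive by (5). Thus the original chain avoids $G$ with positive probability.

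*Step 5: reachability is preserved.* Suppose that $G$ is almost surely reachable for (2). Let $F'$ be the union of the finitely many $B_j$ for which $14B_j$ meets $F$. For large $R$, put
$$E_R=\bigcup_{j>R}B_j,\qquad D=X\setminus(F\cup E_R),\qquad u_R(x)=\mathbb P_x(\sigma_{E_R}<\sigma_F),$$
again for the diffusion. Its path up to $\sigma_F$ is compact, so $u_R(x)\to0$ as $R\to\infty$.

If $x\notin D^\circ\cup F'$ and $x\in B_j$, then $14B_j$ misses $F$ while $10B_j$ meets $E_R$. Hence $u_R(x)\ge c_0$ by (7).

Let $A$ be the event that the path never visits $F'$ and is contained in no compact subset of $X$. As $D^\circ$ is precompact, optional stopping for $u_R+w$ bounds the probability of $A$ for the truncated chain by $2u_R(x)/c_0$. This probability is therefore zero for every $x$.

By Step 1, (5), and the conditional Borel–Cantelli lemma, almost every path of (3) that avoids $G$ has a tail that belongs to $A$ and contains no large increment. By (6) and the Markov property, such paths have probability zero. ∎

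## 5. The Critical Exponent of the Step

In this section, we evaluate the test for the rule (1) and show that the resulting exponent cannot be lowered.

For real $d\ge0$, let $\mathcal C_d$ be the class of smooth systems on $\mathbb R^n$ that satisfy, for some $c,C$,
$$a\succeq cI,\qquad|\partial^\alpha a|\le C\langle x\rangle^{d|\alpha|},\qquad|\partial^\alpha f|\le C\langle x\rangle^{d(1+|\alpha|)}\qquad(|\alpha|\le3).$$
It contains every system with nondegenerate additive noise and polynomial drift of degree at most $d$.

**Theorem 3.** Consider (3) with Gaussian increments and the step (1), for any $h_0>0$. Let $N_*=n+(n+2)d$.

(i) If $N>N_*$, the chain preserves reachability for every system in $\mathcal C_d$.

(ii) If $0<N<N_*$, there is a system in $\mathcal C_d$ for which every target is almost surely reachable, while no target is almost surely reachable for the chain.

*Proof of (i).* Let $T=\varepsilon\langle x\rangle^{-2d}$. The set $B(z,20)$ has Euclidean radius $O(\sqrt\varepsilon\langle z\rangle^{-d})$, so $T$ is a time scale for small $\varepsilon$. The integrand in (4) is $O(\langle x\rangle^{(n+2)d-N})$, which is integrable. Moreover, $\delta=O(\langle x\rangle^{d+1})$. Hence $\theta\delta=O(\langle x\rangle^{3d+1-N})\to0$, and Theorem 2(b) applies. ∎

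*Proof of (ii).* We confine a recurrent one-dimensional motion to a tube that nearly fills space. The scheme has a small outward bias, which accumulates along the tube.

The classes increase with $d$. If $N\le2d$, we replace $d$ by a number slightly below $N/2$. We may thus assume $2d<N<N_*$. For $\mu\in(0,1)$, put
$$\omega=\frac{1-\mu+\mu/n}{1+d},\qquad\beta=(N-2d)\omega.$$
Since $N-2d<n(1+d)$, we can fix $\mu$ so that $0<\beta<1$.

*Step 1: the tube.* For $l\ge1$, the cube $[2^l,2^{l+1}]^n$ has an odd number of lattice points per side. Its lattice points can therefore be traversed row by row from the lowest corner to the highest. Concatenate these paths, round all corners in the same way, and parametrize by arc length. The resulting curve satisfies $|\gamma(v)|\asymp v^{1/n}$ for $v\ge1$.

With a parallel normal frame $E(v)$, the map $\Theta(v,z)=\gamma(v)+E(v)z$ is an embedding for small $z\in\mathbb R^{n-1}$, uniformly in $v$. Its derivatives and its inverse Jacobian are bounded. Let $\Pi(x)=|x|^{n\omega/\mu-1}x$. For large $s_0$, define
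$$\Psi(s,y)=\Pi\big(\Theta(s^\mu,s^{\mu-1}y)\big)\quad\text{on }\mathcal T=\{s>s_0,\ |y|<6\log s\}.$$
When $n=1$, the variable $y$ is absent. With $\rho=s^{-d\omega}$, the chain rule gives
$$|\Psi|\asymp s^\omega,\qquad|D\Psi\,v|\asymp\rho|v|,\qquad|D^k\Psi|\le C_k\,\rho\,s^{-(k-1)(1-\mu)}.\tag{8}$$
We identify $\mathcal T$ with its image. Note that $\rho\asymp\langle x\rangle^{-d}$ there.

*Step 2: the system.* In the coordinates $(s,y)$, let
$$\mathcal L=\tfrac12\partial_s^2+\cos s\,\partial_s+\tfrac12\Delta_y-3\langle y\rangle^{-1}y^\top\nabla_y,\qquad\vartheta=s^{-\beta}(2+\cos s).$$
Choose a cutoff $\kappa:\mathcal T\to[0,1]$ with bounded derivatives in $(s,y)$. It vanishes near $\partial\mathcal T$ and equals one on $\{s\ge s_0+1,\ |y|\le6\log s-1\}$. Extend it by zero and set
$$\mathcal A=\kappa\,\frac\vartheta h\,\mathcal L+(1-\kappa)\big(\tfrac12\Delta_x-\langle x\rangle^{-1}x^\top\nabla_x\big),\qquad g=a^{1/2}.$$
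Since $\vartheta/h\asymp\rho^{-2}$, (8) shows that this system belongs to $\mathcal C_d$.

Put $u(s)=\int_0^se^{-2\sin r}dr\asymp s$ and $Y=s^{-6}e^{\langle y\rangle}$. For large $s$, direct calculation gives
$$\mathcal Lu=0,\qquad\mathcal LY\le-Y+Cs^{-6}.\tag{9}$$

*Step 3: the SDE reaches every target.* For large $s_1$, let $Z=Y+1/u(s_1)-1/u(s)$ on $\{s\ge s_1\}$. Then $Z\ge0$ and $\mathcal LZ\le Cs^{-6}-cs^{-3}\le0$. We have $Z\ge e^{-1}$ when $|y|=6\log s-1$, and $Z\le e^{-1}/2$ on the core $\{|y|\le6\log s-4\}$.

Under $\mathcal L$, the coordinate $s$ is recurrent, because its scale function is $u$. By optional stopping, the SDE started in the core reaches $\{s\le s_1\}$ with probability at least $1/2$.

From every point of $\overline{\mathcal T}$, a bounded number of applications of **E2** leads into the core with probability at least $c$. Outside $\mathcal T$, the generator is that of a recurrent diffusion, so $\overline{\mathcal T}$ is reached almost surely. Thus the compact set $\overline{\mathcal T}\cap\{s\le s_1\}$ is reached with probability bounded below from every state. By **E3**, every target is almost surely reachable.

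*Step 4: the bias.* Work on $S=\{s>s_2,\ |y|<6\log s-3\}$ with $s_2$ large. There, (3) is the Euler step of length $\vartheta$ for $\mathcal L$, taken in the coordinates $x$. Increments with $|\xi|>\vartheta^{-1/4}$ have probability smaller than every power of $1/s$, and we omit them for now. The other increments change $(s,y)$ by $o(1)$. As in Lemma 1,
$$P\varphi-\varphi=\vartheta\mathcal L\varphi+O\Big(\vartheta^2\max_{1\le k\le4}\sup|D^k\varphi|\Big),\tag{10}$$
where the supremum is over a unit ball in $(s,y)$.

For $\varphi=u$, we need the coefficient of $\vartheta^2$. The Euler step commutes with affine maps. By (8), an affine map makes $\Psi$ equal to the identity up to $o(1)$ in $C^5$ on that unit ball. The coefficient is a polynomial in the drift, the diffusion matrix, and the first four derivatives of the test function. Up to $o(1)$, it is therefore the same as for $\Psi=\mathrm{id}$. With $b=\cos s$ and $u''=-2bu'$, it equals
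$$\tfrac12b^2u''+\tfrac12bu'''+\tfrac18u''''=\big(\tfrac12bb'-\tfrac14b''\big)u'=:\zeta u'.$$
Hence $Pu-u=\vartheta^2(\zeta u'+o(1))$.

The periodic function $(2+\cos s)\zeta$ has mean $1/8$. Since $\mathcal Lq=\frac12u'(q'/u')'$ for functions of $s$, there is a periodic solution of
$$\mathcal Lq=\big(\tfrac18-(2+\cos s)\zeta\big)u'.$$
Indeed, one integration gives a periodic $q'/u'$, and its additive constant can be chosen so that $q'$ has mean zero. For $\hat u=u+s^{-\beta}q$, (10) now yields
$$P\hat u-\hat u=\vartheta s^{-\beta}\big(u'/8+o(1)\big)\ge cs^{-2\beta}.$$

*Step 5: the chain escapes.* Let $V=1/\hat u+Y$. By the last inequality, (9), (10), and $\beta<1$,
$$PV-V\le-cs^{-2-2\beta}+Cs^{-3-\beta}+Cs^{-6}\le-c's^{-2-2\beta}.$$
If an omitted increment occurs, we stop the chain and assign it the value $V=1$. The margin above absorbs this event. At the exit from $S$, $V$ is bounded below by a positive constant, whereas $V(s,0)\to0$. The escape principle applies. Any given target misses $S$ when $s_2$ is large. ∎

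**Remark 2.** The system in (ii) is not polynomial and has state-dependent noise. For planar polynomial systems of odd degree $d$ with nondegenerate additive noise, Section 2 and part (i) place the critical exponent between $2d$ and $4d+2$.

## 6. Polynomial Systems

In this section, we return to the two obstacles identified in [1] and remove both for elliptic noise.

The map $x=y/(1-|y|^2)$ is a diffeomorphism from the open unit ball $\mathbb B$ onto $\mathbb R^n$, with
$$\frac{\partial y}{\partial x}=(1-|y|^2)\Big(I-\frac{2yy^\top}{1+|y|^2}\Big).$$
By Itô's formula, a polynomial SDE becomes $dy=\hat f(y)\,dt+\hat g(y)\,dW$ on $\mathbb B$. The coefficients are rational, and their denominators divide a power of $1-|y|^4$. For every large integer $M$, the system
$$y_{k+1}=y_k+h_0(1-|y_k|^4)^{2M}\hat f(y_k)+\sqrt{h_0}\,(1-|y_k|^4)^M\hat g(y_k)\xi_k\tag{11}$$
is therefore polynomial in $(y_k,\xi_k)$.

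**Theorem 4.** Let $f,g$ be polynomial on $\mathbb R^n$, with $a(x)$ positive definite at every point.

(i) For all sufficiently large $N$ and all $h_0>0$, the Gaussian chain with step (1) preserves reachability. Its update is rational when $4$ divides $N$. For constant $g$, it suffices that $N>n+(n+2)\deg f$.

(ii) For every sufficiently large $M$ and all sufficiently small $h_0$, the polynomial system (11) with uniform increments leaves $\mathbb B$ invariant. A target is almost surely reachable for the SDE if and only if its image in $\mathbb B$ is almost surely reachable for (11).

*Proof.* Let $\varpi=\langle x\rangle$ in case (i), and $\varpi=(1-|y|^4)^{-1}$ in case (ii). A polynomial that is positive on $\mathbb R^n$ is bounded below by $c\langle x\rangle^{-L}$ for some $L$ [20, Appendix A.2]. We apply this to $\det a$. In both cases, the inverse diffusion matrix is then bounded by $C\varpi^L$ for some $L$. After increasing $L$, the same bound holds for the drift, the diffusion matrix, $\varpi$, and their derivatives up to order three.

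Take $T=\varepsilon\varpi^{-Q}$. The set $B(z,20)$ has Euclidean radius at most $C\sqrt\varepsilon\,\varpi(z)^{(L-Q)/2}$, and each derivative in local coordinates gains this factor. The rescaled drift is $O(\sqrt\varepsilon\,\varpi^{(3L-Q)/2})$. Both conditions of Definition 1 therefore hold for large $Q$ and small $\varepsilon$.

The density in (4) is bounded by a constant times a power of $\varpi$, and so is $\delta$ in case (i). The step is $h_0\varpi^{-N}$ in case (i) and $h_0\varpi^{-2M}$ in case (ii). For large exponents, Theorem 2(b) gives (i) and Theorem 2(a) gives (ii). The explicit bound is Theorem 3(i). ∎

Consequently, any proof or refutation of almost sure reachability for (11) on $\mathbb B$ is also one for the SDE. We do not claim that any particular SOS template is complete for (11).

We finish by showing that part (i) fails without ellipticity. Identify $\mathbb R^2$ with $\mathbb C$, and let $W$ be a scalar Brownian motion.

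**Proposition 1.** Let $\lambda=1+i$ and $b(z)=-\operatorname{Im}z$. The unit disc is almost surely reachable for the quadratic system
$$dz=z\,(\lambda b(z)+i)\,dt+\lambda z\,dW.$$
For every $N>2$ and $h_0>0$, it is not almost surely reachable for the Gaussian chain with step (1).

*Proof.* For $z\ne0$, write $z=e^{\ell+\lambda\phi}$ with real $\ell,\phi$. Since $\lambda^2/2=i$, Itô's formula gives
$$d\ell=0,\qquad d\phi=-e^{\ell+\phi}\sin\phi\,dt+dW.$$
The scale density $\exp(e^{\ell+\phi}(\sin\phi-\cos\phi))$ is integrable at neither end of $\mathbb R$. Hence $\phi$ is recurrent, and $|z|=e^{\ell+\phi}$ almost surely falls below one.

For the chain, work on $S=\{\ell>\ell_0,\ |\phi|<1\}$ with $\ell_0$ large. There $h\asymp e^{-N\ell}$ and $hb^2\to0$ as $\ell\to\infty$. Omit increments with $|\xi|>h^{-1/4}$, whose probability is smaller than every power of $h$. One step multiplies $z$ by $1+\Delta$, where $\Delta=\lambda(hb+\sqrt h\,\xi)+ih$. Expansion to fourth order gives
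$$\mathbb E\log(1+\Delta)=\lambda hb+h^2\big(-ib^2+(i-1)b+\tfrac32\big)+o\big(h^2(1+b^2)\big).$$

The increments are $\delta\phi=\operatorname{Im}\log(1+\Delta)$ and $\delta\ell=(\operatorname{Re}-\operatorname{Im})\log(1+\Delta)$. Thus
$$\mathbb E\,\delta\ell=h^2\big((b-1)^2+\tfrac12\big)(1+o(1)).$$
Also $\delta\ell=h(\xi^2-1)+o(h)$ in every $L^p$, $p<\infty$, so $\mathbb E(\delta\ell)^2=(2+o(1))h^2$. It follows that $\mathbb Ee^{-\delta\ell/4}\le1-h^2/32$.

Moreover, $\mathbb E\,\delta\phi=hb+o(h)$ and $\mathbb E|\delta\phi|^p=O(h^{p/2})$. For an integer $k\ge N+2$, this gives
$$\mathbb E(\phi+\delta\phi)^{2k}-\phi^{2k}\le h\big(-ce^\ell\phi^{2k}+C\phi^{2k-2}\big)+Ch^k\le Che^{-(k-1)\ell}.$$
Hence $V=e^{-\ell/4}+\phi^{2k}$ decreases in mean by at least $ch^2e^{-\ell/4}$. This margin absorbs the omitted increments, as in the proof of Theorem 3(ii). The function $V$ is bounded below at the exit from $S$, and $V(\ell,0)\to0$. The escape principle completes the proof. ∎

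## 7. Conclusion

For elliptic systems, local bounds on the coefficients are enough to choose an Euler step that preserves both almost sure reachability and its failure. In the class $\mathcal C_d$, the critical decay exponent is $n+(n+2)d$. For elliptic polynomial systems, the discretization can itself be made polynomial.

It remains to settle the endpoint $N=n+(n+2)d$, the critical exponent within polynomial systems with additive noise, and the case of degenerate noise satisfying Hörmander's bracket condition.
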